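# A Short Proof of the Utility Bounds for Variance Reduced ADMM With Laplacian Smoothing

Claude

*Autonomous unpublished manuscript*

***Abstract*— Liu et al. introduced DP-VRADMM, a variance reduced stochastic ADMM with Gaussian gradient perturbation and Laplacian smoothing. Their main results are utility bounds for general convex and strongly convex objectives. This paper gives a short, self-contained proof of both bounds for the unchanged algorithm. Once the gradient is centered at the optimum, one ADMM iteration obeys the basic inequality of stochastic gradient descent. A second moment estimate turns this into a single recursion, and both theorems follow by summation. The proof needs no descent estimate between iterates, no change of variables by the smoothing matrix, and no separate epoch bounds for the two primal blocks. It gives explicit constants and covers the whole range $\eta\le 1/(2g)$ of step-sizes, where $g$ is the smoothness constant, for every mini-batch size.**

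***Index Terms*— ADMM, variance reduction, Laplacian smoothing, gradient perturbation, utility bounds.**

## I. Introduction

Learning with a structured regularizer, such as the graph-guided fused Lasso, leads to the problem

$$\min_{x\in\mathbb R^{d_1},\,y\in\mathbb R^{d_2}}\ f(x)+r(y)\quad\text{s.t.}\quad Ax+By=c, \tag{1}$$

where $f=\frac1n\sum_{i=1}^n f_i$ depends on the data and $r$ may be non-smooth. For sensitive data, Liu et al. [1] proposed DP-VRADMM. It adds Gaussian noise to the gradient estimator of SVRG-ADMM [2] and multiplies the search direction by a Laplacian smoothing (LS) operator.

The main results of [1] are its Theorems 3 and 4. For a privacy budget $(\epsilon,\delta)$ and $l$-Lipschitz losses, put

$$\Delta=\frac{l\sqrt{\tau d_1\log(1/\delta)}}{\epsilon n},$$

where $\tau\le1$ is the mean eigenvalue of the LS operator. The two theorems bound the expected error by $\mathcal O(\Delta)$ in the general convex (GC) case and by $\mathcal O(\Delta^2\log(n)/\mu)$ in the $\mu$-strongly convex (SC) case.

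### A. Motivations and Our Contributions

The proof in [1] begins by bounding $f(x_{t+1})$ in terms of $f(x_t)$. This creates terms in several matrix norms, which are reconciled through a substitution and three matrix inequalities. The outcome is a bound for $x$ alone that still contains the multiplier, so it must be merged with a second bound for $y$.

That first step can be omitted. The error criterion is the sum of a nonnegative function of $x$ and a nonnegative function of $y$, and the two need not be estimated at the same iteration. Our contributions are as follows.

- We derive both utility bounds from one recursion (Lemma 2). Table I shows what is removed. Every auxiliary fact beyond elementary convex analysis is proved here.
- We cover the full range $\eta\le1/(2g)$ stated in [1, Theorem 3]. For mini-batches of size one, summing the key lemma of [1] over epochs requires $\eta<1/(8g)$.
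- We obtain explicit bounds that hold for any preconditioner $Q\succeq I$ and do not use Lipschitz continuity of the losses. In the SC case, our parameter condition is weaker than that of [1].

**TABLE I. Ingredients of the two proofs.** The middle column follows the main text of [1]; we have not consulted its supplement.

| Task | Proof in [1] | This paper |
|---|---|---|
| Handling LS | Substitution $z=Qx$ and Properties 1–3 | $Q\succeq I$ |
| Passing from $x_t$ to $x_{t+1}$ in $f$ | Descent inequality | Subtracting the gap from the potential |
| Combining the blocks | Lemma 4 for $x$, Lemma 12 for $y$ | Expanding two squares |
| Range where the GC recursion closes | $8g\eta\alpha(b)<1$ and $\eta\le 1/(2g)$ | $\eta\le1/(2g)$ |

This paper concerns utility. As in the two theorems, the noise level is the one prescribed by [1, Theorem 1]. The privacy assertion of that theorem is a separate result, which we neither use nor reprove.

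## II. Preliminaries and Related Work

### A. Notation

We write $\|x\|_M^2=x^TMx$, and $\|\cdot\|_2$ is the spectral norm. Throughout, $n\ge2$, $r$ is convex, and each $f_i$ is convex and $g$-smooth, that is,

$$f_i(x)\le f_i(x')+\langle\nabla f_i(x'),x-x'\rangle+\tfrac g2\|x-x'\|^2\quad\text{for all }x,x'.$$

The Bregman divergence of $f$ is $V(x,x')=f(x)-f(x')-\langle\nabla f(x'),x-x'\rangle\ge0$.

Fix a penalty parameter $\beta>0$. As in [1], [2], the $y$-subproblems of the algorithm are taken to be solvable, and $(x^*,y^*,\lambda^*)$ is a primal-dual solution:

$$\nabla f(x^*)=-\beta A^T\lambda^*,\qquad r'(y^*):=-\beta B^T\lambda^*\in\partial r(y^*),\qquad Ax^*+By^*=c. \tag{2}$$

### B. Analyses of Stochastic ADMM and SVRG

Zheng and Kwok [2] proved the two convergence theorems without noise or smoothing. Their analysis follows that of Prox-SVRG [3], which combines a descent inequality with a variance bound. The same pattern appears in [1], in the primal-dual analysis [4], and in the recent exposition [5].

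We follow instead the original SVRG proof of Johnson and Zhang [6], which expands a squared distance and bounds a second moment. Salim et al. [7] took this route for two other primal-dual methods, PD3O and PDDY, by representing them as Davis–Yin splittings. No operator representation is needed here.

The other ingredients also have precedents. Lemma 1 is a centered, preconditioned counterpart of [8, Lemma 1], which Ouyang et al. used with decaying step-sizes and the opposite update order. Its intermediate multiplier is a device of He and Yuan [9]. Absorbing part of the second moment by a strengthened convexity inequality is familiar from SAGA [10]. Subtracting the objective gap from a quadratic potential, and reading feasibility off the multiplier, are standard. Our contribution is to combine these into a direct proof for DP-VRADMM that reaches the end of the step-size range.

## III. DP-VRADMM With Laplacian Smoothing

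### A. Laplacian Smoothing

The LS operator [11], [12] is $Q^{-1}$, where $Q=I-\nu L$, $\nu\ge0$, and $L$ is the periodic one-dimensional discrete Laplacian. The matrix $Q$ is symmetric, with eigenvalues $1+2\nu-2\nu\cos(2\pi i/d_1)\in[1,1+4\nu]$. Our lemmas use only

$$Q\succeq I,\qquad \operatorname{tr}Q^{-1}=\tau d_1, \tag{3}$$

where the second relation defines $\tau$.

### B. Key Properties

The next two facts are standard; see [13, Theorem 2.1.5] and [2].

**Property 1:** *For all $x,x'$,*

$$\frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla f_i(x')\|^2\le 2gV(x,x').$$

*Proof:* The function $\psi(x)=f_i(x)-f_i(x')-\langle\nabla f_i(x'),x-x'\rangle$ is nonnegative and $g$-smooth. Hence $0\le\psi(x-\nabla\psi(x)/g)\le\psi(x)-\|\nabla\psi(x)\|^2/(2g)$. Average over $i$. □

**Property 2:** *Let $z_1,\dots,z_n$ have mean $\bar z$, and put $\operatorname{Var}(z)=\frac1n\sum_i\|z_i-\bar z\|^2$. For a uniformly random subset $\mathcal B\subseteq[n]$ of size $b$,*

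$$\mathbb E\Big\|\frac1b\sum_{i\in\mathcal B}z_i-\bar z\Big\|^2=\alpha(b)\operatorname{Var}(z),\qquad \alpha(b):=\frac{n-b}{b(n-1)}\le\frac1b .$$

*Proof:* Assume $\bar z=0$. The mean of $\langle z_i,z_j\rangle$ over $i\ne j$ is then $-\operatorname{Var}(z)/(n-1)$. Expanding the square gives $b^{-2}\big(b-\frac{b(b-1)}{n-1}\big)\operatorname{Var}(z)$. □

### C. The Algorithm

We recall Algorithm 1 of [1]. Let $\gamma=1+\eta\beta\|A^TA\|_2$. Given a state $(x,\lambda)$ and a snapshot $\tilde x$, one iteration draws a fresh mini-batch $\mathcal B$ of size $b$ and an independent $u\sim\mathcal N(0,\sigma^2I)$. It then computes

$$\begin{aligned}
\mathcal G&=\tfrac1b\textstyle\sum_{i\in\mathcal B}\big(\nabla f_i(x)-\nabla f_i(\tilde x)\big)+\nabla f(\tilde x)+u,\\
y^+&\in\arg\min_y\big\{r(y)+\tfrac\beta2\|Ax+By-c+\lambda\|^2\big\},\\
x^+&=x-\tfrac\eta\gamma Q^{-1}\big[\mathcal G+\beta A^T(Ax+By^+-c+\lambda)\big],\\
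\lambda^+&=\lambda+Ax^++By^+-c.
\end{aligned} \tag{4}$$

Epoch $s=1,\dots,S$ runs $m$ iterations from $(x_0^s,\lambda_0^s)$ with snapshot $\tilde x^{s-1}$. It produces $(x_t^s,y_t^s,\lambda_t^s)_{t=1}^m$ and the averages $\tilde x^s=\frac1m\sum_{t=1}^m x_t^s$ and $\tilde y^s=\frac1m\sum_{t=1}^m y_t^s$.

- **GC case.** The first epoch starts from $x_0^1=\tilde x^0$ and any $\lambda_0^1$. Each later epoch starts from the last state of the previous one. The output is $(\bar x,\bar y)=\frac1S\sum_s(\tilde x^s,\tilde y^s)$.
- **SC case.** Epoch $s$ starts from $x_0^s=\tilde x^{s-1}$ and $\lambda_0^s=-\frac1\beta(A^T)^\dagger\nabla f(\tilde x^{s-1})$. The output is $(\bar x,\bar y)=(\tilde x^S,\tilde y^S)$.

The noise level is $\sigma^2=c_2l^2Sm\log(1/\delta)/(n^2\epsilon^2)$ for a constant $c_2$. We abbreviate

$$q=2g\eta\alpha(b),\qquad N=\tfrac12\eta\tau d_1\sigma^2=\tfrac{c_2}{2}\,\eta mS\Delta^2. \tag{5}$$

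## IV. Theoretical Guarantees

The criterion of [1], [2] is $R(x,y)=F(x)+H(y)$, where

$$F(x)=V(x,x^*),\qquad H(y)=r(y)-r(y^*)-\langle r'(y^*),y-y^*\rangle .$$

Both functions are convex and nonnegative. Define

$$\Phi(x,\lambda)=\frac{\gamma}{2\eta}\|x-x^*\|_Q^2+\frac\beta2\|\lambda-\lambda^*\|^2,\qquad \Psi(x,\lambda)=\Phi(x,\lambda)-F(x).$$

From now on $0<\eta\le1/(2g)$, so $q\le1$. Since $F(x)\le\frac g2\|x-x^*\|^2$ and $\gamma Q\succeq I$,

$$\tfrac\beta2\|\lambda-\lambda^*\|^2\le\Psi\le\Phi. \tag{6}$$

Symbols such as $\Phi^+$ and $\Psi_t^s$ denote values at the corresponding states.

*Proof Sketch:* Lemma 1 shows that $\Phi$ changes as the squared distance does in stochastic gradient descent. Lemma 2 takes expectations and obtains a recursion for $\Psi$. In the GC case the recursion telescopes across epochs, and in the SC case it contracts in each epoch.

### A. One-Iteration Analysis

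**Lemma 1:** *Let $v=\mathcal G-\nabla f(x^*)$. For every realization of (4),*

$$\Phi^++H(y^+)\le\Phi-\langle v,x-x^*\rangle+\frac\eta2\|v\|_{Q^{-1}}^2 .$$

*Proof:* Translate so that $x^*=0$ and $y^*=0$, and hence $c=0$. Put

$$M=\tfrac\gamma\eta Q,\qquad h=x^+-x,\qquad w=\lambda+Ax+By^+-\lambda^*.$$

By (2), the three updates say

$$-\beta B^Tw\in\partial H(y^+),\qquad Mh=-v-\beta A^Tw,\qquad \lambda^+-\lambda^*=w+Ah.$$

Use the subgradient inequality with $H(0)=0$, expand the primal square about $x^+$, and expand both dual squares about $w$:

$$\begin{aligned}
H(y^+)&\le-\beta\langle w,By^+\rangle,\\
\tfrac12\|x^+\|_M^2-\tfrac12\|x\|_M^2&=-\langle v,x^+\rangle-\beta\langle w,Ax^+\rangle-\tfrac12\|h\|_M^2,\\
\tfrac\beta2\|\lambda^+-\lambda^*\|^2-\tfrac\beta2\|\lambda-\lambda^*\|^2&=\beta\langle w,Ax^++By^+\rangle+\tfrac\beta2\|Ah\|^2-\tfrac\beta2\|Ax+By^+\|^2 .
\end{aligned}$$

The terms containing $w$ cancel in the sum. Also, $M=Q/\eta+\beta\|A^TA\|_2Q\succeq Q/\eta+\beta A^TA$. Therefore

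$$\Phi^+-\Phi+H(y^+)\le-\langle v,x\rangle-\langle v,h\rangle-\frac1{2\eta}\|h\|_Q^2 .$$

By Young's inequality, the last two terms sum to at most $\frac\eta2\|v\|^2_{Q^{-1}}$. □

**Lemma 2:** *Conditionally on the history before an iteration,*

$$\mathbb E\big[\Psi^++R(x^+,y^+)\big]\le\Psi+qF(\tilde x)+N. \tag{7}$$

*Proof:* Put $a_i=\nabla f_i(x)-\nabla f_i(x^*)$ and $D(x)=\frac1n\sum_i\|a_i\|^2$. Define $\tilde a_i$ and $D(\tilde x)$ likewise. Property 1, applied to $(\tilde x,x^*)$ and to $(x^*,x)$, gives

$$D(\tilde x)\le2gF(\tilde x),\qquad \frac{D(x)}{2g}\le V(x^*,x)=\langle\nabla F(x),x-x^*\rangle-F(x). \tag{8}$$

We have $\mathbb Ev=\nabla F(x)$. By (3), the independence of $u$, and Property 2,

$$\begin{aligned}
\mathbb E\|v\|_{Q^{-1}}^2&\le\|\nabla F(x)\|^2+\alpha(b)\operatorname{Var}(a-\tilde a)+\tau d_1\sigma^2\\
&\le2D(x)+2\alpha(b)D(\tilde x)+\tau d_1\sigma^2 .
\end{aligned} \tag{9}$$

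The second line uses $\operatorname{Var}(a-\tilde a)\le2\operatorname{Var}(a)+2D(\tilde x)$, $\operatorname{Var}(a)=D(x)-\|\nabla F(x)\|^2$, and $\alpha(b)\le1$. Inserting (8) and (9) into Lemma 1 yields

$$\mathbb E[\Phi^++H(y^+)]\le\Phi-F(x)-\Big(\frac1{2g}-\eta\Big)D(x)+qF(\tilde x)+N.$$

Drop the nonpositive term in $D(x)$. What remains is (7), because $\Phi^++H(y^+)=\Psi^++R(x^+,y^+)$. □

Write $R_s=R(\tilde x^s,\tilde y^s)$. Summing (7) over an epoch and using the convexity of $R$ gives

$$\mathbb E\big[\Psi_m^s+mR_s\big]\le\mathbb E\big[\Psi_0^s+mqF(\tilde x^{s-1})\big]+mN. \tag{10}$$

All terms are nonnegative, and the recursions show inductively that their expectations are finite.

### B. Utility Bounds of DP-VRADMM

**Theorem 1 (GC Problems; Theorem 3 of [1]):** *Let $0<\eta\le1/(2g)$ and $\zeta>0$. Put*

$$\theta=\max\{1-q,\,1/m\},\qquad K=\Phi_0^1+mqF(\tilde x^0)+SmN.$$

*Then*

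$$\mathbb E\big[R(\bar x,\bar y)+\zeta\|A\bar x+B\bar y-c\|\big]\le\frac{(1+1/\theta)K+2\zeta^2/\beta}{Sm}. \tag{11}$$

*In particular, for $\eta=\Theta(1/g)$, $m=\Theta(g)$ and $S=\Theta(1/\Delta)$, the left side is*

$$\mathcal O\Big(\frac{l\sqrt{\tau d_1\log(1/\delta)}}{\epsilon n}\Big),$$

*and the algorithm makes $\mathcal O\big(gn\epsilon/(l\sqrt{\tau d_1\log(1/\delta)})\big)$ gradient oracle calls.*

*Proof:* We first show that

$$\mathbb E\Psi_m^S+\theta m\sum_{s=1}^S\mathbb ER_s\le K. \tag{12}$$

• **Summation.** Sum (10) over $s$, using $\Psi_0^{s+1}=\Psi_m^s$ and $F(\tilde x^s)\le R_s$ for $s\ge1$. This proves (12) when $\theta=1-q$.

• **End of the step-size range.** The value $\theta=1/m$ serves to cover $q$ at or near $1$. In the first line of (9), Property 1 gives $\operatorname{Var}(a-\tilde a)\le2gV(x,\tilde x)$, while $\|\nabla F(x)\|^2\le D(x)$. So (7) also holds with $V(x,\tilde x)$ in place of $qF(\tilde x)$. Use this version in the first iteration of each epoch. Put $J_0=0$ and

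$$J_s=\sum_{t=1}^mV(x_t^s,\tilde x^s)=\sum_{t=1}^mF(x_t^s)-mF(\tilde x^s).$$

Then $V(x_0^s,\tilde x^{s-1})\le J_{s-1}$, since $x_0^1=\tilde x^0$ and $x_0^s=x_m^{s-1}$ for $s\ge2$. Also, $\sum_{t=1}^mR(x_t^s,y_t^s)\ge J_s+mR_s$ by the convexity of $H$. In place of (10) we obtain

$$\mathbb E[\Psi_m^s+J_s+mR_s]\le\mathbb E[\Psi_0^s+J_{s-1}+(m-1)qF(\tilde x^{s-1})]+mN.$$

Since $q\le1$, summing over $s$ proves (12) when $\theta=1/m$.

• **Gap and feasibility.** Convexity and (12) give $\mathbb ER(\bar x,\bar y)\le K/(\theta Sm)$. The multiplier updates add up to

$$Sm\,(A\bar x+B\bar y-c)=(\lambda_m^S-\lambda^*)-(\lambda_0^1-\lambda^*).$$

By (6), (12) and the definition of $K$, each of the two vectors $p$ on the right satisfies $\frac\beta2\mathbb E\|p\|^2\le K$. Applying $\zeta\|p\|\le\frac\beta4\|p\|^2+\zeta^2/\beta$ to both proves (11).

• **Choice of parameters.** By (5),

$$\frac K{Sm}=\frac{\Phi_0^1/m+qF(\tilde x^0)}{S}+\frac{c_2}2\,\eta m\,S\Delta^2 .$$

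Here $\eta m=\Theta(1)$, and $\Phi_0^1/m=\mathcal O(1)$ because $\gamma/(\eta m)\le1/(\eta m)+\beta\|A^TA\|_2$. So (11) is $\mathcal O(1/S+S\Delta^2)=\mathcal O(\Delta)$. The number of mini-batch or full gradient calls is $S(2m+1)=\mathcal O(g/\Delta)$. □

Taking $\nu=0$, so that $\tau=1$, gives Corollary 1 of [1].

*Remark 1:* The constant in $\mathcal O(\Delta)$ depends on $c_2$, $\zeta$, $\beta$, $\|A\|_2$, the initial errors, the constants in $\Theta(\cdot)$, and $1/\theta$. We have $1/\theta\le2$ whenever $b\ge2$ or $\eta\le1/(4g)$. This contains the range $8g\eta\alpha(b)<1$ reached by [1, Lemma 4] and [2, Theorem 2]. For $b=1$ and larger steps, $1/\theta=\min\{(1-2g\eta)^{-1},m\}$, which is still independent of $n$, $\epsilon$, $\delta$ and $d_1$.

*Remark 2:* The choice written $S=\mathcal O(1/\Delta)$ in [1] must be read as $\Theta(1/\Delta)$. The gradient complexity stated there is correct as a count of oracle calls, or of inner-loop component gradients for fixed $b$. If the $n$ component gradients of every snapshot are also charged, the algorithm costs $S(n+2bm)$, and no analysis can remove the term $nS$.

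**Theorem 2 (SC Problems; Theorem 4 of [1]):** *Let $f$ be $\mu$-strongly convex, let $A$ have full row rank, and let $\rho_{\min}$ be the least eigenvalue of $AA^T$. Suppose that $0<\eta\le1/(2g)$ and*

$$\kappa:=\frac{\gamma\|Q\|_2}{\mu\eta m}+q+\frac{g}{\beta\rho_{\min}m}\le\frac12 .$$

*Then*

$$\mathbb ER(\bar x,\bar y)\le2^{-S}F(\tilde x^0)+c_2\,\eta m\,S\Delta^2. \tag{13}$$

*In particular, for $\eta=\Theta(1/g)$, $m=\Theta(g/\mu)$ and $S=\max\{1,\lceil\log_2(\mu/\Delta^2)\rceil\}$,*

$$\mathbb ER(\bar x,\bar y)=\mathcal O\Big(\frac{S\Delta^2}\mu\Big)=\mathcal O\Big(\frac{\tau d_1l^2\log(n)\log(1/\delta)}{\mu\epsilon^2n^2}\Big).$$

*For fixed $b$, the algorithm computes $\mathcal O((n+g/\mu)S)$ component gradients.*

*Proof:* Full row rank gives $(A^T)^\dagger A^T=I$ and $\|(A^T)^\dagger\|_2^2=1/\rho_{\min}$. By (2),

$$\lambda_0^s-\lambda^*=-\tfrac1\beta(A^T)^\dagger\nabla F(\tilde x^{s-1}).$$

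Property 1 gives $\|\nabla F\|^2\le2gF$, and strong convexity gives $\|x-x^*\|^2\le2F(x)/\mu$. Hence

$$\Psi_0^s\le\Phi_0^s\le\Big(\frac{\gamma\|Q\|_2}{\mu\eta}+\frac g{\beta\rho_{\min}}\Big)F(\tilde x^{s-1}).$$

Now (10) yields $\mathbb ER_s\le\kappa\,\mathbb EF(\tilde x^{s-1})+N$. Since $F(\tilde x^s)\le R_s$, iterating gives $\mathbb ER_S\le2^{-S}F(\tilde x^0)+2N$, which is (13).

For the stated parameters, $2^{-S}\le\Delta^2/\mu$ and $\eta m=\mathcal O(1/\mu)$. The number of component gradients is $S(n+2bm)$. □

*Remark 3:* Theorem 4 of [1] assumes $\eta<1/(16g)$ and

$$\frac{\gamma\|Q\|_2}{\mu\varrho m\eta}+\frac{4g\eta(m+1)\alpha(b)}{\varrho m}+\frac g{\beta\varrho\rho_{\min}m}<\frac12,\qquad\varrho=1-4g\eta\alpha(b).$$

Since $0<\varrho\le1$, this implies $\kappa<1/2$ term by term. We read "sufficiently large $m$" in [1] as $m=\Theta(g/\mu)$, the value used in its gradient count. The bound (13) holds for every admissible $m$. When $q\le1/4$, one admissible choice is

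$$m=\Big\lceil\frac{4\gamma\|Q\|_2}{\mu\eta}+\frac{4g}{\beta\rho_{\min}}\Big\rceil .$$

This is $\Theta(g/\mu)$ when $\gamma\|Q\|_2$ and $\mu/(\beta\rho_{\min})$ are treated as constants.

The logarithm defining our $S$ exceeds the one in [1] by $\log_2(1/\tau)\le\log_2(1+4\nu)$. Writing $S$ as $\mathcal O(\log n)$ in the utility bound, or as $\mathcal O(\log(n\epsilon\mu/d_1))$ in the gradient count, follows the convention of [1], which suppresses the other parameters inside the logarithm.

*Remark 4:* The number $l$ enters our proofs only through $\sigma$. This matters in Theorem 2, because no function is both strongly convex and Lipschitz on all of $\mathbb R^{d_1}$. The explicit bounds also show that smoothing decreases $\tau$ but increases $\|\tilde x^0-x^*\|_Q$ and $\|Q\|_2$. The factor $\tau$ alone therefore does not establish a gain from smoothing. A similar trade-off is noted in [12].

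## V. Conclusion and Future Work

Both utility bounds of DP-VRADMM follow from the recursion (7), which comes from expanding two squares and bounding one second moment. Lemma 1 holds for an arbitrary vector $\mathcal G$ and any $Q\succeq I$. It can therefore serve as the starting point for other gradient estimators and preconditioners. We leave open whether the factor $1/\theta=m$ at $b=1$, $\eta=1/(2g)$ can be replaced by an absolute constant.
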